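# Spreading Points in Networks of Fixed Shape: Linear Time Ends at the Second Junction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the points-spreading problem, $n$ points must be moved to pairwise distance at least $\delta$ while the longest move is kept as short as possible. Li and Wang solved it in $O(n)$ time for points sorted on a line or a cycle. We determine the shapes of networks to which this bound extends. Fix a connected multigraph, and let the input consist of its edge lengths, $\delta$, and $n$ points sorted along each edge. If at most one vertex has degree three or more, we solve the problem in $O(n)$ time. In every other case, we prove an $\Omega(n\log n)$ lower bound in the algebraic computation tree model. The same construction shows that on trees with $m$ edges the problem is W[1]-hard with parameter $m$, and has no $f(m)\,n^{o(m)}$ time algorithm under the Exponential Time Hypothesis.

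## 1 Introduction

A *network* is a finite connected multigraph whose edges are segments of positive length. Loops and parallel edges are allowed, and a pendant edge may be an infinite ray. Distances are measured along shortest paths, and points may lie anywhere on the edges. The underlying multigraph, with vertices of degree two suppressed, is the *shape* of the network. A vertex of degree at least three is a *junction*.

In the *points-spreading* problem, we are given a network, a value $\delta>0$, and a set $P$ of $n$ points, sorted along each edge. A placement of the points is a *$d$-solution* if their pairwise distances are at least $\delta$ and each point is within distance $d$ of its input location. The task is to find the smallest possible $d$, denoted by $d_{opt}$, and a $d_{opt}$-solution, or to report that no solution exists.

Li and Wang [13] gave $O(n)$ time algorithms for the line and the cycle. These running times are optimal, so the room for improvement is in the domain. In this paper, we find the exact boundary. We fix the shape and treat the edge lengths as input.

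- For every shape with at most one junction, the problem is solvable in $O(n)$ time. This covers stars and any fixed number of cycles and paths glued at one vertex.
- For every shape with two or more junctions, the problem needs $\Omega(n\log n)$ time in the algebraic computation tree model, although the input is sorted. The bound holds even for deciding whether $d_{opt}\le d$. It already holds on a single H-shaped network, made of one segment and four rays.

The gap widens with more junctions. On trees with $m$ edges, the problem is W[1]-hard with parameter $m$. Under the Exponential Time Hypothesis (ETH), it has no $f(m)\,n^{o(m)}$ time algorithm.

### 1.1 Related Work

Demaine et al. [5] introduced the problem, in the plane and in graphs, as movement to independence. Dumitrescu and Jiang [7] treated the line and the cycle by linear programming, and the algorithms of [13] followed. Ghadiri and Yazdanbod [11] minimized the total movement on a line in $O(n\log n)$ time. Honorato-Droguett [12] recently showed that, on lines and cycles, spreading is equivalent to the problem of making all gaps small. We know of no earlier linear-time algorithm for a network with a junction, and of no earlier superlinear lower bound for sorted input on a network of fixed shape.

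Bilò et al. [2] studied the discrete version, in which pebbles move to an independent set of an unweighted graph. They showed that it is polynomial on paths and NP-hard on bipartite graphs. Their hard graphs grow with the number of pebbles. If one only selects well-separated vertices of a tree and nothing has to move, linear time suffices on all trees [10].

Our lower bounds start from the coverage version of Klee's measure problem. The $\Omega(n\log n)$ bound for the measure of a union of intervals goes back to Fredman and Weide [9]; we use Ben-Or's theorem [1] for the version we need. The reduction from cliques to box coverage is due to Chan [3]. Our contribution on this side is the reduction from box coverage to spreading.

### 1.2 Our Approaches

For the lower bounds, we force long, tightly packed sequences of points onto two rays that start at neighboring junctions. Shifting one sequence inwards by $u$ pushes the other outwards by $u$, so the two rays store a real number. A point arriving through one junction can test this number against an upper threshold. A point arriving through the other can test it against an independent lower threshold. Each pair of tests thus excludes an interval of values of $u$. Different pairs act at different distances from the junctions, so the sorted order of the points reveals nothing about the order of the intervals. With $2k$ junctions, the tests exclude boxes in $\mathbb R^k$.

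With one junction, the argument of [13] does not apply directly, because there is no order of the points to preserve. We describe a solution by the net number of points that cross each edge end, and characterize the possible numbers by constantly many inequalities. The terms of these inequalities can be tabulated by a variant of the greedy recurrence of [13]. After a change of variables, the inequalities are monotone in two parameters, and a linear scan finds the optimum.

Section 2 proves the lower bounds, and Section 3 presents the algorithm.

## 2 The Points-Spreading Problem with Two or More Junctions

In the *box coverage* problem in dimension $k$, we are given $N\ge1$ open boxes
$$B_\ell=\prod_{i=1}^k(a_{\ell,i},b_{\ell,i}),\qquad 1\le \ell\le N,$$
with all endpoints in $[-2,2]$. The question is whether they cover the cube $[-1,1]^k$.

### 2.1 The Construction

The network $H_k$ has a path $v_1,\dots,v_{2k}$, called the *spine*. Each edge $v_{2i-1}v_{2i}$ has length $4$ and each edge $v_{2i}v_{2i+1}$ has length $6$, so the spine has length $10k-6$. Two rays start at each $v_s$: a *source* $X_s$ and a *sink* $Y_s$. The *height* of a location is its distance from the spine. Set
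$$\delta=20k,\qquad \mu=\delta/2-2,\qquad \varphi=\delta/2+3,\qquad d=(N+1)\delta .$$

Let $\theta_{\ell,2i-1}=a_{\ell,i}$ and $\theta_{\ell,2i}=-b_{\ell,i}$. For $u\in[-1,1]^k$, let $\eta_{2i-1}=u_i$ and $\eta_{2i}=-u_i$. Then
$$u\notin B_\ell\iff \eta_s\le\theta_{\ell,s}\ \text{ for some } s. \tag{1}$$

The set $P$ consists of points of two kinds.

- *Blockers.* Each source has $2N+3$ blockers, at the heights $d+\varphi-j/(2N+2)$ for $0\le j\le 2N+2$.
- *Probes.* A probe of *range* $r$ is a point at height $d-r$ on a source. Layer $0$ is a single probe of range $\mu+1$ on $X_1$. For $1\le\ell\le N$, layer $\ell$ has one probe $q_{\ell,s}$ of range $\mu+\ell\delta+\theta_{\ell,s}$ on each source $X_s$.

All probes have heights in $(0,d)$. A probe of range $r$ on $X_s$ is within distance $d$ of exactly those locations of $Y_{s'}$ whose height is at most $r-|v_sv_{s'}|$.

There are $n=2k(3N+3)+1$ points, all distinct. On each source, the probes appear by decreasing layer and are followed by the blockers. This order does not depend on the boxes. Hence the sorted instance can be written down in $O(kN)$ time.

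### 2.2 The Correctness of the Construction

**Lemma 1** *If some $u\in[-1,1]^k$ lies in no box, then a $d$-solution exists.*

**Proof.** On each source, move the blockers, in order, to the heights $\varphi+j\delta$ for $0\le j\le 2N+2$. The highest blocker moves exactly $d$. The others start in $[d+\varphi-1,d+\varphi]$ and end in $[\varphi,\varphi+2d-\delta]$, so they move at most $d$.

For $0\le j\le N$, call the location of height $\mu+j\delta+\eta_s$ on $Y_s$ a *site of level $j$*. We check that all sites and moved blockers are at least $\delta$ apart. This is clear for two on the same ray. The other cases are as follows.

- Sites on $Y_{2i-1}$ and $Y_{2i}$ are at distance at least $(\mu+u_i)+4+(\mu-u_i)=\delta$.
- Sites on any other two sinks are at distance at least $2(\mu-1)+6=\delta$.
- A blocker is at distance at least $\varphi+\mu-1=\delta$ from every site and from every blocker on another source.

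It remains to send the probes to distinct sites. Put $s_0=1$, and send the probe of layer $0$ to the site of level $0$ on $Y_1$. For each $\ell\ge1$, use (1) to choose $s_\ell$ with $\eta_{s_\ell}\le\theta_{\ell,s_\ell}$. Then $q_{\ell,s_\ell}$ can move to the site of level $\ell$ on $Y_{s_\ell}$. Send the other $2k-1$ probes of layer $\ell$ to the $2k-1$ sites of level $\ell-1$ that are not on $Y_{s_{\ell-1}}$. They move at most $d$, because
$$\mu+\ell\delta-2-(10k-6)\ \ge\ \mu+(\ell-1)\delta+1 .$$
This gives a $d$-solution. □

**Observation 1** *In a $d$-solution, every probe lies on a sink, at height at least $\mu-1$.*

**Proof.** The blockers of a source stay on it, at heights in $[\varphi-1,\varphi+2d]$. Number them from $0$ in order of final height. Since $2d=(2N+2)\delta$, blocker $j$ ends in $[\varphi+j\delta-1,\varphi+j\delta]$. Thus every location of height at most $2d$ on a source is at distance less than $\delta$ from a blocker. The same holds on the spine, as $\varphi+3<\delta$, and below height $\mu-1$ on a sink, as $\varphi+\mu-1=\delta$. No probe can move above height $2d$. □

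**Lemma 2** *If a $d$-solution exists, then some $u\in[-1,1]^k$ lies in no box.*

**Proof.** Let $y_s$ be the smallest final height of a probe on $Y_s$, or $\infty$ if there is none. Define $u_i=\min\{1,y_{2i-1}-\mu\}$. By Observation 1, $u\in[-1,1]^k$.

We claim that $y_s\ge\mu+\eta_s$ for all $s$. For odd $s$, this follows from the definition. Let $s=2i$. If $u_i=1$, it follows from Observation 1. Otherwise, $y_{2i-1}=\mu+u_i$, and $y_{2i-1}+4+y_{2i}\ge\delta$ gives $y_{2i}\ge\mu-u_i$.

Fix $\ell\ge1$. The layers $0,\dots,\ell$ contain $2k\ell+1$ probes, so some sink $Y_s$ receives at least $\ell+1$ of them. The highest of these ends at height at least
$$\mu+\ell\delta+\eta_s\ \ge\ \mu+\ell\delta-1 .$$
A probe of an earlier layer has range at most $\mu+(\ell-1)\delta+2$. A probe of layer $\ell$ from a source other than $X_s$ cannot get above height $\mu+\ell\delta-2$ on $Y_s$. Hence the highest probe is $q_{\ell,s}$, and its range gives $\eta_s\le\theta_{\ell,s}$. By (1), $u\notin B_\ell$. □

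**Lemma 3** *Let $G$ be a fixed shape with at least two junctions. Box coverage in dimension one reduces in $O(N)$ time to deciding whether $O(N)$ distinct sorted points on a network of shape $G$ have a $d$-solution.*

**Proof.** As $G$ is connected and has no vertex of degree two, some edge joins two distinct junctions $v_1,v_2$. Give this edge length $4$ and all other edges length $20d$. Every other edge end at $v_1$ or $v_2$ defines a *stub*, namely the first $3d$ units of the edge from that end. Each $v_s$ has at least two stubs. Use one as $X_s$ and one as $Y_s$, and place the points as for $k=1$. Treat every remaining stub as a source that has blockers but no probes.

The edge $v_1v_2$ and the stubs form a tree of diameter $6d+4$. No point can leave this tree by moving at most $d$. A simple path that leaves the tree and returns has length at least $14d$, so distances in the tree agree with those in the network. The proofs above treat all blockers alike, and hence Lemmas 1 and 2 remain valid with the additional sources. □

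### 2.3 The Lower Bounds

Ben-Or [1] proved the following, for absolute constants $c_1,c_2>0$. If $W\subseteq\mathbb R^N$ has $M$ connected components, then every algebraic computation tree deciding membership in $W$ has depth at least $c_1\log M-c_2N$. The next lemma is a standard application.

**Lemma 4** *Box coverage in dimension one requires depth $\Omega(N\log N)$.*

**Proof.** Let $N\ge2$ and $\rho=1/(N-1)$. Let $W$ be the set of $x\in[-1,1]^N$ for which the intervals $(x_\ell-\rho,x_\ell+\rho)$ cover $[-1,1]$. It contains the vector with $x_\ell=-1+(2\ell-1)/N$ and all its permutations. Open intervals that cover $[-1,1]$ have total length greater than $2$, so $N-1$ of our intervals do not suffice. Thus no vector of $W$ has two equal coordinates, and the $N!$ permutations lie in different components. □

The value $d_{opt}$ can be read off an optimal solution in $O(n)$ time. Lemmas 3 and 4 therefore give our main lower bound.

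**Theorem 5** *For every fixed shape with at least two junctions, the points-spreading problem, with the edge lengths as part of the input, requires $\Omega(n\log n)$ time in the algebraic computation tree model. This holds for distinct points sorted along each edge, and even for deciding whether $d_{opt}\le d$. It also holds on the single network $H_1$.*

Next we let $k$ grow. Deciding whether a graph on $\nu$ vertices has a clique of size $k$ is W[1]-hard [6]. Under ETH, it cannot be done in $f(k)\,\nu^{o(k)}$ time for any computable $f$ [4].

**Theorem 6** *On trees with $m$ edges, deciding whether $d_{opt}\le d$ is W[1]-hard with parameter $m$. Under ETH, it cannot be done in $f(m)\,n^{o(m)}$ time for any computable $f$. Both statements hold for sorted input consisting of rational numbers with $O(\log n)$ bits.*

**Proof.** We follow Chan's idea [3] for encoding cliques by boxes. Let $k\ge2$, and let the graph have vertices $1,\dots,\nu$ with $\nu\ge3$. Put $\rho=2/(\nu-1)$, $w_p=-1+(p-1)\rho$, and $I_p=(w_p-\rho,w_p+\rho)$. These intervals cover $[-1,1]$, and $w_p$ lies only in $I_p$.

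For all $i<i'$ and all ordered pairs $(p,p')$ of equal or nonadjacent vertices, create a box. Its side is $I_p$ in coordinate $i$, $I_{p'}$ in coordinate $i'$, and $(-2,2)$ elsewhere. If $p_1,\dots,p_k$ form a clique, then $(w_{p_1},\dots,w_{p_k})$ is uncovered. Conversely, if $u\in[-1,1]^k$ is uncovered, then any vertices $p_i$ with $u_i\in I_{p_i}$ form a clique of size $k$.

By Lemmas 1 and 2, we obtain an equivalent spreading instance on $H_k$, with $m=6k-1$ and $n=O(k^3\nu^2)$. All its numbers have $O(\log n)$ bits. The rays may be cut off at height $3d$. □

## 3 The Points-Spreading Problem with at Most One Junction

Let $o$ be the junction. If there is none, let $o$ be an endpoint of the network, or any location if the network is a line or a cycle. Every edge is now a *leg* (a pendant edge at $o$) or a *loop* at $o$. The degree of $o$ is a constant. We scale the input so that $\delta=1$, and we allow input points to coincide.

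### 3.1 Preliminaries

In this section, the *height* $h(p)$ of $p$ is its distance from $o$. Let $L_e$ be the length of edge $e$.

**Observation 2** *We may assume that every loop has length at least $1$.*

**Proof.** Cut a shorter loop at its midpoint into two legs. Before and after the cut, this part of the network holds at most one point of a solution. The cut preserves heights, so a $d$-solution after the cut is also one before it. Conversely, consider a $d$-solution before the cut. Only the point that ends on the loop can pass through the midpoint on its shortest path. If it does, stop it there. This shortens its move and increases its distance from all other points. □

An *arm* is an edge end at $o$. A leg has one arm and a loop has two. We identify an edge with its set of arms. For a vector $z$ indexed by arms and a set $A$ of arms, we write $z(A)=\sum_{a\in A}z_a$.

For an arm $a$ of $e$, the *$a$-coordinate* of a location on $e$ is its distance from $o$ along $e$, starting through $a$. We assign each input point to an arm in which its coordinate equals its height. Let $P_a$ be the set assigned to $a$, let $n_a=|P_a|$, and let $P_A=\bigcup_{a\in A}P_a$ and $n_e=\sum_{a\in e}n_a$.

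When an arm $a$ of $e$ is under discussion, $p_1,\dots,p_{n_e}$ are the points of $e$, and $x_1\le\dots\le x_{n_e}$ are their $a$-coordinates. Ties are broken so that $P_a$ comes first. The other arm of a loop is denoted by $a'$ and uses the reverse order.

A *margin vector* $t$ is given by an arm $a^*$ and a value $\varepsilon\in[0,1/2]$:
$$t_{a^*}=\varepsilon,\qquad t_a=1-\varepsilon\ \text{ for } a\ne a^* .$$
Thus $0\le t_a\le1$, and $t_a+t_b\ge1$ for $a\neq b$. The *usable part* $U_e$ of $e$ consists of the $a$-coordinates in $[t_a,L_e]$ for a leg, and in $[t_a,L_e-t_{a'}]$ for a loop. At most
$$c_e=\min\{n,\ \lfloor L_e-t(e)\rfloor+1\}$$
points of a solution lie in $U_e$; we call $c_e$ the *capacity* of $e$. A placement *respects* $t$ if all its points lie in usable parts.

**Observation 3** *Every solution respects some margin vector. If a placement respects $t$ and consecutive points in each $U_e$ differ in coordinate by at least $1$, then all its pairwise distances are at least $1$.*

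**Proof.** If all final heights are at least $1/2$, take $\varepsilon=1/2$. Otherwise, let $\varepsilon$ be the smallest height, and let $a^*$ be an arm in which the lowest point has coordinate $\varepsilon$. By the triangle inequality, all other points have height at least $1-\varepsilon$. The lowest point is also in a usable part, since loops have length at least $1$.

For the second claim, a path through $o$ between two points of the placement has length at least $t_a+t_b$ for some distinct arms $a,b$. □

### 3.2 Admissible Flows

We first deal with points that are too high to reach $o$. As in [13], put $w(i,j)=(j-i)-(x_j-x_i)$ for points $p_i,p_j$ of one edge with $i<j$. Let $d_0$ be the maximum of $0$ and the following values:

- $\min\{h(p_i),\,h(p_j),\,w(i,j)/2\}$, for all $i<j$ on a common edge;
- $\min\{h(p_i),\ n_e-i-(L_e-x_i)\}$, for all $p_i$ on a finite leg $e$.

**Lemma 7** *If a $d$-solution exists, then $d\ge d_0$. The value $d_0$ can be computed in $O(n)$ time.*

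**Proof.** If $p_i$ and $p_j$ have height greater than $d$, so do all points between them. These points end on their edge, in $[x_i-d,x_j+d]$. Hence $j-i\le x_j-x_i+2d$, that is, $w(i,j)/2\le d$. Similarly, if $h(p_i)>d$ on a leg, then $p_i,\dots,p_{n_e}$ end in $[x_i-d,L_e]$, so $n_e-i-(L_e-x_i)\le d$.

There are $O(n)$ values of the second kind. For the first kind, insert the points of an edge by nonincreasing height, so that the inserted points are always consecutive. Maintain the minimum and the maximum of $j-x_j$ over the inserted points. The largest value that involves the new point and an earlier one is then found in constant time. □

Now fix $d\ge0$ and a margin vector $t$. We bound the net number of points leaving through an arm from below and from above.

For an arm $a$ of $e$, let $\Lambda_a=L_e$ if $e$ is a loop, and $\Lambda_a=\infty$ if $e$ is a leg. For an integer $K$, define
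$$\sigma_a(K)=\max_{1\le j\le n_e}\big(\min\{j-K,\Lambda_a\}-1-x_j\big),$$
where an empty maximum is $-\infty$. This function is nonincreasing, and $\sigma_a(n)\le-1$. For $s\ge-1$, let $D_a(s)$ be the least integer $K\ge-n$ with $\sigma_a(K)\le s$.

Each arm $b$ has abstract *slots* $(b,1),(b,2),\dots$, regardless of the length of its edge. Slot $(b,j)$ has height $t_b+j-1$. An input point *reaches* a slot if their heights sum to at most $d$. For a set $A$ of arms, let $\kappa(A)$ be the size of a largest matching of points of $P_A$ to slots that they reach in arms outside $A$.

We call an integer vector $z$ an *admissible flow* if

- (F1) $z_a\ge D_a(d-t_a)$ for every arm $a$;
- (F2) $z(e)\ge n_e-c_e$ for every edge $e$;
- (F3) $z(A)\le\kappa(A)$ for every set $A$ of arms.

**Lemma 8** *If a $d$-solution respects $t$, then an admissible flow exists.*

**Proof.** Move each point along a shortest path. If the path contains $o$, we say that the point *leaves* through the arm to which it is assigned. It then *enters* through an arm of its final usable part in which its coordinate equals its height. Every other point stays inside its edge. Let $z_a$ be the number of points leaving through $a$ minus the number entering through $a$.

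Exactly $n_e-z(e)$ points end in $U_e$, which gives (F2). The $j$-th lowest point entering through $b$ ends at height at least $t_b+j-1$, so it reaches $(b,j)$. At least $z(A)$ points leave through $A$ and enter outside $A$. This gives (F3).

For (F1), clearly $z_a\ge-n$. It remains to show, for each $j$, that
$$\min\{j-z_a,\Lambda_a\}-1-x_j\le d-t_a .$$
We may assume $\Lambda_a-1-x_j>d-t_a$. On a loop, this implies $x_j+d<L_e$, so none of $p_1,\dots,p_j$ leaves through $a'$. Hence, on a leg or a loop, those of $p_1,\dots,p_j$ that do not leave through $a$ end in $[t_a,x_j+d]$. So do all points entering through $a$. This interval therefore holds at least $j-z_a$ points.

If $j-z_a\ge1$, we obtain $t_a+j-z_a-1\le x_j+d$, as required. If $j-z_a\le0$, the same inequality follows from $t_a\le1$. □

### 3.3 Computing a Solution from a Flow

Let $z$ be admissible. By (F3), $z_a\le n_a$. In each arm $a$, we *keep* the lowest $n_a-z_a$ slots. A point of $P_a$ is *compatible* with all kept slots of $a$ and with all kept slots that it reaches.

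We process the points by nonincreasing height, breaking ties within an arm by decreasing index. If the arm of the current point has a free kept slot, the point takes the highest one and is called a *resident*. Otherwise, it takes the lowest free kept slot over all arms and is called a *migrant*. This takes $O(n)$ time.

**Lemma 9** *Every point receives a slot, and every migrant reaches its slot.*

**Proof.** We first verify Hall's condition for compatibility. Let $S\subseteq P$ be nonempty, and let $p$ be its lowest point. Let $A$ be the set of arms whose kept slots all lie in the neighborhood of $S$. Then $S\subseteq P_A$.

In an arm $b\notin A$, the neighbors of $S$ are the kept slots that $p$ reaches. They form a proper initial segment of the kept slots, so $p$ reaches no other slot of $b$. Let $R$ be the total number of neighbors outside $A$. In a matching that defines $\kappa(A)$, the points of $S$ can use only these $R$ slots. Thus $\kappa(A)\le|P_A|-|S|+R$. By (F3), the number of neighbors of $S$ is
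$$|P_A|-z(A)+R\ \ge\ |P_A|-\kappa(A)+R\ \ge\ |S| .$$

Next we show that the remaining points can always be matched to compatible free slots. Suppose such a matching gives slot $\tau$ to the current point $p$, while the algorithm chooses $\tau'\ne\tau$. We give $\tau'$ to $p$, and we give $\tau$ to the point $q$ matched to $\tau'$, if there is one.

Suppose $p$ reaches $\tau$. Then so does $q$, since $h(q)\le h(p)$. Also, $\tau'$ is in the arm of $p$ or is no higher than $\tau$, so $p$ is compatible with $\tau'$.

Suppose $p$ does not reach $\tau$. Then $\tau$ is in the arm of $p$, and $\tau'$ is a higher kept slot of that arm. Every point compatible with $\tau'$ is thus compatible with $\tau$.

In both cases the exchange is valid. A migrant receives a compatible slot outside its own arm, so it reaches that slot. □

**Lemma 10** *If $d\ge d_0$, then an admissible flow yields a $d$-solution in $O(n)$ time.*

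**Proof.** Consider an edge $e$ with an arm $a$. It has $M=n_e-z(e)\le c_e$ kept slots; assume $M\ge1$. Give slot $(a,j)$ the number $j$ and, on a loop, give slot $(a',j)$ the number $M+1-j$.

In each arm, residents take slots from the top and migrants take slots from the bottom. Hence a resident $p_i\in P_a$ has number $i-z_a$. A resident $p_i\in P_{a'}$ has number
$$M+1-(n_e+1-i-z_{a'})=i-z_a$$
as well. In order of their numbers, the occupied slots hold first the migrants placed in $a$, then the residents, and then the migrants placed in $a'$.

Write $U_e=[t_a,T]$, and put $v^-=t_a$ and $v^+=T-M+1$. Since $M\le c_e$, we have $v^-\le v^+$. We will put the point with number $j$ at coordinate $j-1+v$ for some *offset* $v\in[v^-,v^+]$. By Observation 3, the points are properly separated if the offsets are nondecreasing in $j$.

Give offset $v^-$ to the migrants in $a$, and offset $v^+$ to the migrants in $a'$. A migrant with slot $(b,j)$ then has $b$-coordinate $t_b+j-1$, so it moves at most $d$.

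For a resident $p_i$, let $\xi_i=x_i-(i-z_a-1)$. It moves at most $d$ if its offset lies in $[\xi_i-d,\xi_i+d]$. Give it the offset
$$\max\big(\{v^-\}\cup\{\xi_j-d:\ j\le i,\ p_j\text{ is a resident}\}\big).$$
It suffices to prove three inequalities for residents.

*(i) $v^-\le\xi_i+d$.* This says that $t_a+i-z_a-1\le x_i+d$. By (F1), either it holds, or $e$ is a loop and $x_i+d\ge L_e-1+t_a$. In the latter case,
$$x_i+d\ \ge\ L_e-t_{a'}\ \ge\ t_a+M-1\ \ge\ t_a+i-z_a-1,$$
so it holds again.

*(ii) $\xi_i-d\le v^+$.* On a loop, (i) for the arm $a'$ reads $t_{a'}+M-(i-z_a)\le L_e-x_i+d$, which is the claim. On a leg with $x_i\le d$, we have $\xi_i-d\le0\le v^+$. On a leg with $x_i>d$, the assumption $d\ge d_0$ gives $n_e-i-(L_e-x_i)\le d$, which is again the claim.

*(iii) $\xi_j-d\le\xi_i+d$ for $j<i$.* If $x_j\le d$, then $\xi_j-d\le0\le v^-$, and (i) applies. If $e$ is a loop and $L_e-x_i\le d$, then $\xi_i+d\ge L_e-M+1\ge v^+$, and (ii) applies. Otherwise, both points have height greater than $d$. Then $d\ge d_0$ gives $\xi_j-\xi_i=w(j,i)\le2d$.

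One scan of each edge computes all offsets. □

### 3.4 Finding an Admissible Flow

We now eliminate the unknown $z$ from (F1)–(F3). The next two lemmas are instances of known principles: the submodularity of linking functions [14] and Frank's discrete separation theorem [8]. We prove them directly.

**Lemma 11** *$\kappa(A\cup A')+\kappa(A\cap A')\le\kappa(A)+\kappa(A')$ for all sets $A,A'$ of arms.*

**Proof.** For $\rho\ge0$, let $R_a(\rho)$ count the points of $P_a$ of height less than $\rho$. Let $S_a(\rho)$ count the slots of $a$ of height at most $d-\rho$. By König's theorem,
$$\kappa(A)=\min_{\rho\ge0}\Big(\sum_{a\in A}R_a(\rho)+\sum_{a\notin A}S_a(\rho)\Big).$$
Indeed, the objects counted form a vertex cover. Every vertex cover contains one of this form: take for $\rho$ the least height of a point outside it, or a large value if there is no such point.

Let $\rho$ and $\rho'$ attain the minimum for $A$ and $A'$, where $\rho\le\rho'$ by symmetry. Use $\rho$ for $A\cup A'$ and $\rho'$ for $A\cap A'$. The contribution of an arm of $A'\setminus A$ changes from $S_a(\rho)+R_a(\rho')$ to $R_a(\rho)+S_a(\rho')$, which is no larger. All other contributions are unchanged. □

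For an integer vector $y$, define the *deficit* of an edge and the *demand* of a set of arms by
$$\lambda_e(y)=\max\{0,\ n_e-c_e-y(e)\},\qquad \psi_y(A)=y(A)+\sum_{e\subseteq A}\lambda_e(y).$$
The demand is nondecreasing in each $y_a$ and nonincreasing in each $c_e$. Let $D$ denote the vector of the values $D_a(d-t_a)$.

**Lemma 12** *An admissible flow exists if and only if $\psi_D(A)\le\kappa(A)$ for all $A$. Given $D$ and $\kappa$, such a flow can be found in $O(n)$ time.*

**Proof.** If $z$ is admissible, then $\psi_D(A)\le\psi_z(A)=z(A)\le\kappa(A)$.

Conversely, start with $y=D$. While some edge $e$ has positive deficit, we increase $y$ by one on an arm of $e$ and keep $\psi_y\le\kappa$. If $e$ is a leg, the increase does not change $\psi_y$. If $e$ is a loop, increasing $y_a$ adds one to $\psi_y(A)$ when $a\in A$ and $a'\notin A$, and changes no other demand.

Suppose that neither arm of the loop can be increased. Then there are sets $A,A'$ on which $\psi_y=\kappa$, with $A\cap e=\{a\}$ and $A'\cap e=\{a'\}$. The edge $e$ is contained in $A\cup A'$ but in neither set. Hence
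$$\psi_y(A\cup A')+\psi_y(A\cap A')\ \ge\ \psi_y(A)+\psi_y(A')+\lambda_e(y)\ >\ \kappa(A)+\kappa(A').$$
By Lemma 11, this contradicts $\psi_y\le\kappa$.

Each initial deficit is at most $3n$. So after $O(n)$ steps of constant time, all deficits are zero and $y$ is admissible. □

To evaluate $\kappa(A)$, let $b_1,\dots,b_q$ be the arms outside $A$, with $a^*$ first if it is among them. If $q=0$, then $\kappa(A)=0$. Otherwise, let $h_1\le h_2\le\cdots$ be the heights of the points of $P_A$, and define
$$g_A(i)=\max\{h_i,\ g_A(i-q)+1\}\qquad(1\le i\le|P_A|),$$
with $g_A(i)=-\infty$ for $i\le0$. For $q=1$, this is the greedy recurrence of [13]. Unrolling it shows that $g_A(i)$ is the maximum of $h_{i-jq}+j$ over $0\le j<i/q$. In particular, $g_A$ is nondecreasing. Let $\gamma_A(s)$ be the number of indices $1\le i\le|P_A|$ with $g_A(i)\le s$.

**Lemma 13** *If $q\ge1$, then $\kappa(A)=\min_{1\le r\le q}\big(\gamma_A(d-t_{b_r})+r-1\big)$.*

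**Proof.** We have $t_{b_1}\le\dots\le t_{b_q}\le t_{b_1}+1$. So the slots outside $A$ can be sorted by height with $(b_r,j)$ in position $(j-1)q+r$.

Let $K\le|P_A|$. Among all matchings of size $K$, the largest sum of two matched heights is minimized by pairing the $K$ lowest points with the $K$ lowest slots in opposite orders. This pairs $(b_r,j)$ with the point of index $K+1-r-(j-1)q$, whenever that index is positive. All these points reach their slots if and only if $g_A(K+1-r)\le d-t_{b_r}$ for every $r$. Equivalently, $K\le\gamma_A(d-t_{b_r})+r-1$ for every $r$. The term with $r=1$ is at most $|P_A|$, so the formula follows. □

### 3.5 Minimizing the Maximum Movement

We compute $d_0$, all sequences $g_A$, and the values $\sigma_a(K)$ for $-n\le K\le n$. None of these depends on $d$ or $t$. In the definition of $\sigma_a(K)$, the terms with $j-K\le\Lambda_a$ form a prefix and are handled by the prefix maxima of $j-x_j$. Among the remaining terms, the first is the largest. The prefix only grows with $K$, so all the tables take $O(n)$ time.

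We try every arm as $a^*$. As $\varepsilon$ ranges over $[0,1/2]$, each $t(e)$ is affine in $\varepsilon$ and varies by at most $1$. Thus each capacity takes at most two values, which we find by comparisons with $0,1,\dots,n$. We try every vector $c$ of such values. The capacities are at least $c$ for all $\varepsilon$ in the closed interval
$$J=\{\varepsilon\in[0,1/2]:\ L_e-t(e)\ge c_e-1\text{ for all }e\}.$$
We discard $c$ if $J$ is empty. There are $O(1)$ choices of $(a^*,c)$, and we fix one.

The key step is to replace $d$ and $\varepsilon$ by
$$\alpha=d-\varepsilon,\qquad\beta=d-1+\varepsilon .$$
Then $d-t_a$ equals $\alpha$ for $a=a^*$, and equals $\beta$ otherwise. Let $\Phi(\alpha,\beta)$ be the condition of Lemma 12, with capacities $c$ and with $\kappa$ given by the formula of Lemma 13. These expressions define $\Phi$ for all $\alpha,\beta\ge-1$. The functions $D_a$ are nonincreasing and the functions $\gamma_A$ are nondecreasing. Hence $\Phi$ stays true when $\alpha$ or $\beta$ increases.

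Let $Z$ consist of $-1$ and all tabulated values $\sigma_a(K)$ and $g_A(i)$ that are at least $-1$. Rounding $\alpha$ and $\beta$ down to elements of $Z$ does not change $\Phi$. We sort $Z$ by merging $O(1)$ sorted lists, and store the values of all $D_a$ and $\gamma_A$ at its elements. After this $O(n)$ time step, $\Phi$ can be evaluated in constant time on $Z\times Z$.

For each $\alpha_0\in Z$, we find the least $\beta_0\in Z$ for which $\Phi(\alpha_0,\beta_0)$ holds, if there is one. As $\alpha_0$ increases, $\beta_0$ does not increase, so a scan with two pointers takes $O(n)$ time. For each pair found, we compute in constant time the *candidate*
$$\min_{\varepsilon\in J}\ \max\{d_0,\ \alpha_0+\varepsilon,\ \beta_0+1-\varepsilon\}.$$

**Lemma 14** *If a solution exists, then $d_{opt}$ is the smallest candidate over all choices of $(a^*,c)$. Otherwise, there is no candidate.*

**Proof.** Let $d$ be a candidate, attained at $\varepsilon\in J$. Then $d\ge d_0$, and $\Phi(d-\varepsilon,d-1+\varepsilon)$ holds by monotonicity. The true capacities at $\varepsilon$ are at least $c$. By Lemmas 13, 12 and 10, a $d$-solution exists.

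Conversely, consider any $d$-solution. It respects the margin vector of some $(a^*,\varepsilon)$. Let $c$ be the corresponding capacity vector, so that $\varepsilon\in J$. By Lemmas 7, 8, 12 and 13, we have $d\ge d_0$, and $\Phi(d-\varepsilon,d-1+\varepsilon)$ holds. The scan therefore finds a pair with $\alpha_0\le d-\varepsilon$ and $\beta_0\le d-1+\varepsilon$. Its candidate is at most $d$. □

For the best candidate, Lemma 12 gives an admissible flow, and Lemma 10 turns it into an optimal solution.

**Theorem 15** *For every fixed shape with at most one junction, the points-spreading problem with points sorted along each edge can be solved in $O(n)$ time, for arbitrary edge lengths.*

The algorithm applies only arithmetic operations and comparisons to real numbers. It thus works in the model of Theorem 5, and the two theorems give the classification.

**Corollary 16** *Fix a shape, and let the input consist of the edge lengths, $\delta$, and $n$ points sorted along each edge. In the algebraic computation tree model, the points-spreading problem is solvable in $O(n)$ time if and only if the shape has at most one junction.*

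**Remark:** If the junction has degree $\Delta$, our algorithm takes $2^{O(\Delta)}n$ time. We have not determined the best dependence on $\Delta$, nor whether the bound of Theorem 5 is tight on $H_1$.
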